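\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Rate Bound for\\ Dynamic Centralized Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic centralized coded caching, $K_2$ mobile users join $K_1$ fixed users whose caches already hold the Maddah-Ali--Niesen placement and may not be changed. Zhang, Zheng, Cheng and Chen bounded the achievable rate when the users of each group have equal caches, of total size $t_i$ times the library for an integer $1\le t_i<K_i$. Their proof needs a saturating matching in a bipartite graph and an auxiliary linear code. We prove their theorem, for the same parameters and the same placement, with neither tool. An explicit rule assigns each missing sub-packet to a set of users, and the server sends one XOR per set. Decodability follows from one set inclusion, and the rate from a direct count. The resulting rate is the original bound with one positive term removed.
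\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{aches} at the end users allow a network to move part of its traffic out of the busy hours. Maddah-Ali and Niesen \cite{MN} showed that they also allow a single coded transmission to serve several users who want different files. Their scheme (the MN scheme) is within a factor $2.00884$ of the optimum when there are at least as many files as users \cite{YMA}. It has been adapted to many other settings, including device-to-device networks \cite{JCM} and unequal cache sizes \cite{IZY,LE}.

The MN placement depends on the number of users, so running the scheme afresh after new users arrive would mean refilling the old caches. Zhang, Zheng, Cheng and Chen \cite{ZZCC} avoided this with their concatenating placement and saturating matching delivery (the CSM scheme). Their main theorem bounds its rate. The proof forms two families of coded sums, joins them in a bipartite graph, trims one side, and applies a Hall-type theorem to pair the sums. The trimmed vertices are sent through a further linear code, which is decoded by a rank argument. This is the only proof of the bound that we know. (Later designs for dynamic networks appear in \cite{WCCL}, whose text was not available to us.)

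In this paper we keep the placement of \cite{ZZCC} and index each message by a set of users, as the MN scheme does. The pieces that belong in one message then carry the same index, and there is nothing to match. Every user reads each missing sub-packet from a single XOR. The proof uses no outside result.

The ingredients have precedents. The placement, and the plan of serving both groups together before finishing the group with the smaller caches, come from \cite{ZZCC}. Dividing a packet among the users who store it is the device of Ji, Caire and Molisch \cite{JCM}. Our messages have the general form studied by Ibrahim, Zewail and Yener \cite{IZY}, who choose the lengths of the pieces by linear programming. Lampiris and Elia \cite{LE} used finer splitting to make a matching explicit in a multi-antenna problem. Closest to our joint messages are the Cartesian product constructions of Wang, Cheng, Wan and Caire \cite{WCWC}, which Li, Cheng and Wu \cite{LCW} applied to clusters with unequal caches in distributed computing. Joint messages alone do not give the bound of \cite{ZZCC}, as Section~\ref{sec-base} shows. Our contribution is one explicit rule that produces all the messages and makes the proof short.

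Section~\ref{sec-model} describes the model. Section~\ref{sec-scheme} gives the theorem, the scheme and an example. Section~\ref{sec-perf} discusses subpacketization and order-optimality, and Section~\ref{sec-concl} concludes. The Appendix contains the proof.

\section{System Model and Problem Formulation}\label{sec-model}
\subsection{The Centralized Model}
A server holds $N$ files $W_0,\ldots,W_{N-1}$ of equal size and reaches its users over an error-free shared link. In the placement phase the caches are filled without knowledge of the requests. In the delivery phase each user $k$ requests a file $W_{d_k}$, and the request vector $\mathbf d$ is made known to all. The server then broadcasts messages from which each user, with the help of its cache, must recover its file. The \emph{rate} is the total length of these messages, measured in files, for the worst $\mathbf d$.

Suppose that $K$ users each cache $M$ files and that $t=KM/N$ is an integer. The \emph{MN placement} splits $W_n$ into equal packets $W_{n,\mathcal A}$, one for each set $\mathcal A$ of $t$ users, and stores $W_{n,\mathcal A}$ at the users in $\mathcal A$. With this placement the MN scheme has rate $(K-t)/(t+1)$ \cite{MN}.

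\subsection{The Dynamic Problem}
The $(K_1,K_2;M_1,M_2;N)$ system of \cite{ZZCC} has a set $\mathcal K_1$ of $K_1$ fixed users and a disjoint set $\mathcal K_2$ of $K_2$ mobile users. Each user in $\mathcal K_i$ caches $M_i$ files. As in \cite{ZZCC}, the numbers $t_i=K_iM_i/N$ are integers with $1\le t_i<K_i$. The fixed users hold the MN placement for $(K_1;M_1;N)$, which does not depend on $K_2$ or $M_2$. A scheme must leave these caches as they are, fill those of the mobile users, and serve both groups.

We put $s_i=K_i-t_i$, and write $\mathcal V+k$ for $\mathcal V\cup\{k\}$ and $\mathcal V-j$ for $\mathcal V\setminus\{j\}$. A set of users has \emph{type} $(a,b)$ if it contains exactly $a$ users of $\mathcal K_1$ and $b$ users of $\mathcal K_2$. The family of sets of type $(t_1,t_2)$ is denoted by $\mathfrak V$, so $|\mathfrak V|=\binom{K_1}{t_1}\binom{K_2}{t_2}$.

\section{The Concatenating Placement and a Direct Delivery Scheme}\label{sec-scheme}
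The main theorem of Zhang et al.\ \cite[Theorem 1]{ZZCC} states that some scheme has rate at most
\begin{equation}\label{eq-csm}
R_{\rm CSM}=\begin{cases}
\dfrac{(K_1-t_1)(t_1t_2+t_1+1)}{(t_1+1)t_1t_2}+\dfrac{K_2-t_2}{(t_1+1)t_2},&\text{if } M_1<M_2,\\[3mm]
\dfrac{(K_2-t_2)(t_1t_2+t_2+1)}{(t_2+1)t_1t_2}+\dfrac{K_1-t_1}{(t_2+1)t_1},&\text{if } M_1\ge M_2.
\end{cases}
\end{equation}

\subsection{Baseline Schemes}\label{sec-base}
Two obvious strategies fall short of \eqref{eq-csm}. Running the MN scheme in each group separately costs $\frac{s_1}{t_1+1}+\frac{s_2}{t_2+1}$. Alternatively, one may use only joint messages, each giving one sub-packet to at most $t_1$ fixed users and at most $t_2$ mobile users. The users of $\mathcal K_i$ lack $s_i$ files in total, so this costs at least $\max_i s_i/t_i$. For $(K_1,t_1,K_2,t_2)=(2,1,15,10)$ these two values are $\frac{21}{22}$ and $1$, whereas $R_{\rm CSM}=\frac{17}{20}$. Both kinds of message are therefore used below.

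\subsection{The Design and the Main Result}
\begin{theorem}\label{th-main}
Let $K_1,K_2,N$ be positive integers, and suppose that $t_i=K_iM_i/N$ is an integer with $1\le t_i<K_i$ for $i=1,2$. There is a $(K_1,K_2;M_1,M_2;N)$ scheme that leaves the MN placement of the fixed users unchanged and has rate
\begin{equation}\label{eq-rate}
R=\begin{cases}
\dfrac{K_1-t_1}{t_1+1}+\dfrac{K_2-t_2}{(t_1+1)t_2},&\text{if } M_1<M_2,\\[3mm]
\dfrac{K_2-t_2}{t_2+1}+\dfrac{K_1-t_1}{(t_2+1)t_1},&\text{if } M_1\ge M_2.
\end{cases}
\end{equation}
In particular, $R<R_{\rm CSM}$.
\end{theorem}

The scheme is Algorithm~\ref{alg}, and the Appendix verifies it. The string $P_{k,\mathcal U}$ collects what user $k$ is to learn from the message for the set $\mathcal U$. All loops run in a fixed order known to the users.

\begin{algorithm}[htb]
\caption{Concatenating placement and direct delivery}\label{alg}
\begin{algorithmic}[1]
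\Procedure{Placement}{}
\State Split each MN packet $W_{n,\mathcal A}$ into equal \emph{blocks} $W_{n,\mathcal A\cup\mathcal B}$, one for each $t_2$-subset $\mathcal B$ of $\mathcal K_2$.
\State Each mobile user $k$ caches all blocks $W_{n,\mathcal V}$ with $k\in\mathcal V$.
\EndProcedure
\Procedure{Delivery}{$\mathbf d$}
\State If $M_1\ge M_2$, exchange the group indices $1$ and $2$.\label{l-swap}
\State Split each block into $t_2s_1$ equal sub-packets. Let all strings $P_{k,\mathcal U}$ be empty.\label{l-split}
\For{$i\in\{1,2\}$, $k\in\mathcal K_i$ and $\mathcal V\in\mathfrak V$ with $k\notin\mathcal V$}
\State For each $j\in\mathcal V\cap\mathcal K_i$, append the next $s_{3-i}$ sub-packets of $W_{d_k,\mathcal V}$ to $P_{k,\mathcal V+k-j}$.\label{l-joint}
\State Append the remaining sub-packets of $W_{d_k,\mathcal V}$, if any, to $P_{k,\mathcal V+k}$.\label{l-rest}
\EndFor
\State For each set $\mathcal U$ of users, send $X_{\mathcal U}=\bigoplus_{k\in\mathcal U}P_{k,\mathcal U}$, omitting empty strings.
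\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{An Illustration of the Design}
\begin{example}
Let $\mathcal K_1=\{0,1\}$, $\mathcal K_2=\{2,3,4\}$, $N=6$, $M_1=3$ and $M_2=4$. Then $t_1=1$, $t_2=2$ and $s_1=s_2=1$, and each file has six blocks of two sub-packets. Let $d_k=k$. Write $W^j_{k,\mathcal V}$ for the sub-packet used for $j$ in Line~\ref{l-joint}, and $W^*_{k,\mathcal V}$ for the one used in Line~\ref{l-rest}. The server sends
\begin{align*}
X_{023}&=W^1_{0,123}\oplus W^4_{2,034}\oplus W^4_{3,024},&
X_{123}&=W^0_{1,023}\oplus W^4_{2,134}\oplus W^4_{3,124},&
X_{0123}&=W^*_{0,123}\oplus W^*_{1,023},\\
X_{024}&=W^1_{0,124}\oplus W^3_{2,034}\oplus W^3_{4,023},&
X_{124}&=W^0_{1,024}\oplus W^3_{2,134}\oplus W^3_{4,123},&
X_{0124}&=W^*_{0,124}\oplus W^*_{1,024},\\
X_{034}&=W^1_{0,134}\oplus W^2_{3,024}\oplus W^2_{4,023},&
X_{134}&=W^0_{1,034}\oplus W^2_{3,124}\oplus W^2_{4,123},&
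X_{0134}&=W^*_{0,134}\oplus W^*_{1,034}.
\end{align*}
User $0$ obtains its three missing blocks from the first and third columns. User $2$ obtains $W_{2,034}$ from $X_{023},X_{024}$ and $W_{2,134}$ from $X_{123},X_{124}$. The rate is $\frac9{12}=\frac34$, compared with $\frac56$ for two separate MN schemes.
\end{example}

\section{Performance Analysis}\label{sec-perf}
This section is not needed for Theorem~\ref{th-main}. The groups are indexed as after Line~\ref{l-swap}. Thus $t_1s_2\le t_2s_1$, and the first expressions in \eqref{eq-csm} and \eqref{eq-rate} apply.

\subsection{Subpacketization}
Algorithm~\ref{alg} uses $t_2s_1|\mathfrak V|$ sub-packets per file, and the CSM scheme uses $t_1t_2|\mathfrak V|$. For the system of \cite[Example 2]{ZZCC} these numbers are $36$ and $72$, and both schemes have rate $\frac49$. Our number is the larger one when $M_1<N/2$, but the same rule also works with the original splitting.

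\begin{remark}\label{rem-F}
The bound \eqref{eq-csm} is also met with $t_1t_2|\mathfrak V|$ sub-packets per file. Use $t_1t_2$ sub-packets per block in Line~\ref{l-split}. In Line~\ref{l-joint}, take $x=\lceil t_1s_2/s_1\rceil\le t_2$ sub-packets at a time if $i=1$, and $t_1$ at a time if $i=2$. Pad the shorter strings in each XOR with zeros. The decoding argument of the Appendix is unchanged. The two kinds of message now have lengths $\max\{s_1x,s_2t_1\}=s_1x$ and $t_1(t_2-x)$. Since $x<t_1s_2/s_1+1$, the rate is
\[
\frac1{t_1t_2}\left(s_1x+\frac{s_1}{t_1+1}\,t_1(t_2-x)\right)
=\frac{s_1}{t_1+1}\left(1+\frac{x}{t_1t_2}\right)
<R+\frac{s_1}{(t_1+1)t_1t_2}<R_{\rm CSM}.
\]
The left side equals the exact count in the Appendix of \cite{ZZCC}, before it is estimated by \eqref{eq-csm}. So the gain of \eqref{eq-rate} over \eqref{eq-csm} comes only from avoiding the ceiling and its estimate.
\end{remark}

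\subsection{Order-Optimality}
\begin{lemma}[{\cite[Theorem 1]{YMA}}]\label{le-YMA}
Suppose that $K\le N$ users each cache $M$ files and that $t=KM/N$ is an integer. Then every scheme, with coded or uncoded placement, has rate at least $\frac1{2.00884}\cdot\frac{K-t}{t+1}$.
\end{lemma}

\begin{remark}
Assume the hypotheses of Theorem~\ref{th-main} and $N\ge K_1+K_2$. Let $R^*$ be the optimal rate for the given cache sizes, over all placements. Every scheme serves $\mathcal K_1$ in particular, so Lemma~\ref{le-YMA} gives $\frac{s_1}{t_1+1}\le2.00884\,R^*$. Hence
\[
R=\frac{s_1}{t_1+1}\left(1+\frac{s_2}{t_2s_1}\right)\le2.00884\left(1+\frac1{t_1}\right)R^*<4.02\,R^*.
\]
The factor stated in \cite[Remark 1]{ZZCC} is $12$.
\end{remark}

\section{Conclusion}\label{sec-concl}
The rate bound of \cite{ZZCC} holds throughout its range, that is, for integers $1\le t_i<K_i$, with a delivery that sends one XOR per set of users. Once the messages are indexed in this way, the bipartite graph, the matching theorem and the auxiliary code are no longer needed.

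\section*{Appendix: Proof of Theorem \ref{th-main}}
\begin{proof}
\emph{Placement.} A fixed user holds the block $W_{n,\mathcal A\cup\mathcal B}$ exactly when it lies in $\mathcal A$, and its cache is not touched. A mobile user lies in a fraction $t_2/K_2=M_2/N$ of the sets in $\mathfrak V$, so it stores $M_2$ files. Thus any user $k$ caches $W_{n,\mathcal V}$ exactly when $k\in\mathcal V$. This description is symmetric in the two groups, which justifies Line~\ref{l-swap}. After that line $M_1\le M_2$, and the first expressions in \eqref{eq-csm} and \eqref{eq-rate} apply.

\emph{Splitting.} Line~\ref{l-joint} takes $t_is_{3-i}$ of the $t_2s_1$ sub-packets of a block. This leaves none if $i=2$, and
\[
\rho=t_2s_1-t_1s_2=K_1K_2(M_2-M_1)/N\ge0
\]
if $i=1$. So the rule can be carried out, and every sub-packet that user $k$ needs enters one of its strings $P_{k,\mathcal U}$.

\emph{Decoding.} Whenever part of $W_{d_k,\mathcal V}$ is appended to $P_{k,\mathcal U}$, we have
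\[
k\in\mathcal U\subseteq\mathcal V+k.
\]
Every other user of $\mathcal U$ therefore lies in $\mathcal V$ and has cached that part. Hence each user $k\in\mathcal U$ knows all the other terms of $X_{\mathcal U}$ and recovers $P_{k,\mathcal U}$. So all users obtain their files, for every $\mathbf d$.

\emph{Rate.} Only two types of set $\mathcal U$ have nonempty strings.
\begin{itemize}
\item Type $(t_1,t_2)$, from Line~\ref{l-joint}. There are $|\mathfrak V|$ such sets. For $k\in\mathcal U\cap\mathcal K_i$, the string $P_{k,\mathcal U}$ receives $s_{3-i}$ sub-packets from each of the $s_i$ blocks $W_{d_k,\mathcal U-k+j}$ with $j\in\mathcal K_i\setminus\mathcal U$. So all terms of $X_{\mathcal U}$ have length $s_1s_2$.
\item Type $(t_1+1,t_2)$, from Line~\ref{l-rest}. There are $\binom{K_1}{t_1+1}\binom{K_2}{t_2}=\frac{s_1}{t_1+1}|\mathfrak V|$ such sets. For $k\in\mathcal U\cap\mathcal K_1$, the string $P_{k,\mathcal U}$ consists of the last $\rho$ sub-packets of $W_{d_k,\mathcal U-k}$, and the other strings are empty. So $X_{\mathcal U}$ has length $\rho$.
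\end{itemize}
A file has $t_2s_1|\mathfrak V|$ sub-packets. Therefore
\[
R=\frac1{t_2s_1}\left(s_1s_2+\frac{s_1}{t_1+1}(t_2s_1-t_1s_2)\right)
=\frac{s_1}{t_1+1}+\frac{s_2}{(t_1+1)t_2}
=R_{\rm CSM}-\frac{s_1}{t_1t_2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}
\bibitem{MN}
M. A. Maddah-Ali and U. Niesen, Fundamental limits of caching, \emph{IEEE Transactions on Information Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.

\bibitem{YMA}
Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, Characterizing the rate-memory tradeoff in cache networks within a factor of 2, \emph{IEEE Transactions on Information Theory}, vol. 65, no. 1, 2019; arXiv:1702.04563.

\bibitem{JCM}
M. Ji, G. Caire and A. F. Molisch, Fundamental limits of caching in wireless D2D networks, \emph{IEEE Transactions on Information Theory}, vol. 62, no. 2, pp. 849--869, 2016.

\bibitem{IZY}
A. M. Ibrahim, A. A. Zewail and A. Yener, Coded caching for heterogeneous systems: An optimization perspective, arXiv:1810.08187, 2018.

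\bibitem{LE}
E. Lampiris and P. Elia, Full coded caching gains for cache-less users, arXiv:1806.07800, 2018.

\bibitem{ZZCC}
Q. Zhang, L. Zheng, M. Cheng and Q. Chen, On the dynamic centralized coded caching design, arXiv:1906.08539, 2019.

\bibitem{WCCL}
X. Wu, M. Cheng, L. Chen and C. Li, Coded caching design for dynamic networks, \emph{IEEE Transactions on Communications}, 2024.

\bibitem{WCWC}
J. Wang, M. Cheng, K. Wan and G. Caire, Novel frameworks for coded caching via Cartesian product with reduced subpacketization, arXiv:2108.08486, 2021.

\bibitem{LCW}
C. Li, M. Cheng and Y. Wu, Dynamic coded distributed computing with joint file placement and Reduce function reassignment, arXiv:2609.39373, 2026.
\end{thebibliography}
\end{document}
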